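\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{question}{Question}[section]
\theoremstyle{definition}
\newtheorem{notation}{Notation}[section]
\newtheorem{properties}{Properties}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\rkp}{\operatorname{rank}_+}
\newcommand{\rk}{\operatorname{rk}_\varepsilon}

\begin{document}

\title{On the Optimal Approximation Power of Linear Programming Layers and Its Application in Nonnegative Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
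This paper determines how well the optimal value of a linear program can approximate a convex function. We first prove that, in every fixed dimension $d$, programs with $R$ inequalities approximate all Lipschitz convex functions on $[0,1]^d$ with uniform error $\mathcal O((R^2\log R)^{-2/d})$. This doubles the exponent of the classical max-affine rate $R^{-2/d}$ and needs neither smoothness nor strong convexity. We then show that the rate is optimal, logarithm included. As an application, we find the worst-case number of components in an exact nonnegative factorization of a matrix of fixed rank $r\ge3$ with entries in $[1,\Lambda]$. It is $\Theta(\Lambda^{(r-2)/4}/\sqrt{\log\Lambda})$.
\end{abstract}

\section{Introduction and motivation}
\label{sec:intro}

Shape-constrained regression, optimal transport and control all call for models that are convex by construction. A general way to build one is to let the output be the optimal value of a linear program,
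\begin{equation}\label{eq:lp}
g(x)=\min\{t:\ (x,t,y)\in P\text{ for some }y\},
\end{equation}
where $P$ is a polyhedron with trainable coefficients. We call $g$ a linear programming (LP) layer. Max-affine models~\cite{balazs} and input convex neural networks~\cite{icnn} are special cases, and general programs are trained as optimization layers~\cite{optnet}. Equations in the description of $P$ can be eliminated, so the size of the layer is its number of inequalities. This is the counterpart of the number of neurons: an input convex network with $R$ ReLU neurons is an LP layer with $2R$ inequalities~\cite{icnn,hertrichloho}.

Let $\mathcal L_R$ be the set of functions \eqref{eq:lp} that are finite on $[0,1]^d$ and use at most $R$ inequalities. Let $\mathcal C$ be the set of convex $1$-Lipschitz functions on $[0,1]^d$. The approximation power of LP layers is measured by
\begin{equation*}
E_d(R)=\sup_{f\in\mathcal C}\ \inf_{g\in\mathcal L_R}\|f-g\|_{L^\infty([0,1]^d)}.
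\end{equation*}
The classical estimate of this quantity uses no auxiliary variables.

\begin{lemma}[\cite{dudley,bronivanov}, see also \cite{balazs}]\label{lem:dudley}
Every $f\in\mathcal C$ is within $\mathcal O(R^{-2/d})$ of a maximum of $R$ affine functions. Hence $E_d(R)=\mathcal O(R^{-2/d})$.
\end{lemma}

A maximum of $R$ affine functions has $\mathcal O(R)$ coefficients, while a program with auxiliary variables has about $R^2$. It has been unclear how much the extra coefficients help for a general target. For $d=1$, Shitov's theorem on polygons~\cite{shitov} improves the rate from $R^{-2}$ to $R^{-3}$. For $d\ge2$, we know of no improvement in the literature that holds on all of $\mathcal C$. Kwan, Sauermann and Zhao~\cite{ksz} put forward the conjecture that, in fixed dimension, every polytope with $n$ vertices (equivalently, $n$ facets) is the projection of a polytope with $\mathcal O(\sqrt n)$ facets. With Lemma~\ref{lem:dudley}, this predicts the rate $R^{-4/d}$.

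\begin{question}\label{que:lp}
Do LP layers attain the rate $R^{-4/d}$ for all Lipschitz convex functions in every dimension? What is the exact order of $E_d(R)$?
\end{question}

The same gap appears in nonnegative matrix factorization (NMF)~\cite{leeseung}. The nonnegative rank of a table of joint probabilities is the least number of latent classes that reproduces the table. For rank $r\ge3$ it admits no bound in terms of $r$ alone. It does admit one when the entries lie in $[1,\Lambda]$. The two results above then give $\mathcal O(\Lambda^{(r-2)/2})$ in general and $\mathcal O(\Lambda^{1/3})$ for $r=3$.

\begin{question}\label{que:nmf}
How many components does an exact NMF of a matrix of rank $r$ with entries in $[1,\Lambda]$ require in the worst case?
\end{question}

We answer both questions up to constant factors.

\begin{theorem}\label{thm:lp}
For every $d\ge1$ there are $c,C>0$ such that, for all $R\ge2$,
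\begin{equation*}
c\,(R^2\log R)^{-2/d}\le E_d(R)\le C\,(R^2\log R)^{-2/d}.
\end{equation*}
\end{theorem}

\begin{theorem}\label{thm:nmf}
Fix $r\ge3$. For $\Lambda\ge2$, the largest nonnegative rank of a matrix of any size with rank at most $r$ and entries in $[1,\Lambda]$ is
\begin{equation*}
\Theta\left(\Lambda^{(r-2)/4}\big/\sqrt{\log\Lambda}\right),
\end{equation*}
with constants depending only on $r$.
\end{theorem}

Thus the predicted rate holds unconditionally, and the true rate is faster by a logarithmic factor. We neither use nor decide the conjecture itself, which concerns matrices that may have zero entries.

The construction cuts the domain into cells and lets each inequality serve many cells at once. This is valid when no tangent plane of $f$ comes close to the graph over two of those cells. The main difficulty is that a general convex function has flat parts and creases. One plane may then be close to many cells, and one cell to many planes. We control these coincidences by an $L^2$ estimate for the Fenchel gap of $f$, and by a self-improvement of that estimate which makes the cost summable over scales.

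Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:upper} proves the upper bound in Theorem~\ref{thm:lp}, and Section~\ref{sec:lower} proves its optimality. Section~\ref{sec:nmf} gives the application to NMF, and Section~\ref{sec:conclusion} lists some remaining questions.

\subsection{Related work}

\paragraph{Extended formulations}
Yannakakis~\cite{yannakakis} identified the size of linear programs with nonnegative rank, and Hertrich and Loho~\cite{hertrichloho} used this theory to bound the size of input convex networks. Euclidean balls have approximations of size logarithmic in the accuracy~\cite{btn}. The approximation of general convex bodies by projections of polytopes is discussed in~\cite{barvinok}.

Every $n$-gon has a formulation of size $\mathcal O(n^{2/3})$~\cite{shitov}, and generic ones need $\Omega(\sqrt n)$~\cite{frt}. Size $\mathcal O(\sqrt n)$ suffices for polygons inscribed in a circle and for random polytopes in a ball or on a sphere~\cite{ksz}. It also suffices for all polygons if a difference of two programs is allowed~\cite{bhkl}. The papers~\cite{shitov,ksz} are the closest to ours, and they already share terms among blocks of a slack matrix. Our lower bound adapts the counting argument of Rothvo{\ss}~\cite{rothvoss}, which was applied to polygons with integer vertices in~\cite{frt}.

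\paragraph{Quadratic savings in neural networks}
For ReLU networks, letting one neuron handle one piece in each of $N$ blocks yields about $N^2$ pieces at width $\mathcal O(N)$~\cite{syz,daubechies,he}. Proposition~\ref{prop:share} is a version of this device for inequalities, built on the formulation of Balas~\cite{balas} for unions of polytopes. Unconstrained ReLU networks of width $N$ and depth $L$ approximate $s$-smooth functions at the rate $(N^2L^2\log N)^{-s/d}$~\cite{nagler}. Such networks need not be convex, and these results do not transfer to LP layers. Our logarithmic gain comes from grouping local pieces of the same shape, an idea that goes back to Lupanov~\cite{lupanov}.

\paragraph{Geometry of convex functions}
Our cells are functional versions of Macbeath regions, and their stability and covering properties are of a standard kind. Sorting such regions by volume, with a different depth for each class, is used in~\cite{aafm} to bound the number of faces of an approximating polytope. The path counting in Lemma~\ref{lem:spectral} resembles arguments for the decay of Green functions, as in~\cite{gl}.

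\section{Notation and preliminary}
\label{sec:notation}

\begin{notation}
We use the following conventions.
\begin{itemize}
\item All constants, including those in $\lesssim$, $\asymp$ and $\mathcal O$, depend only on $d$. We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $\#$ for cardinality. We set $Q=[-1,1]^d$ and $\Omega=\{x\in\R^d:|x|\le4d\}$.
\item A set has a \emph{lift of size $R$} if it is an affine image of a polyhedron defined by at most $R$ inequalities and any number of equations.
\item For a possibly infinite array $M$, $\rkp M$ is the least $R$ such that $M_{ij}=u_i\cdot v_j$ with $u_i,v_j\in\R^R_{\ge0}$. It is monotone under restriction, and subadditive under sums and under partitions of the index set into rectangles.
\end{itemize}
\end{notation}

\begin{lemma}[after \cite{yannakakis}]\label{lem:yan}
Let $(z_i)$ be a nonempty family of points and $(h_j)$ a family of affine functions on the same space. Say that $Z$ separates them if it contains every $z_i$ and every $h_j$ is nonnegative on $Z$.
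\begin{enumerate}
\item If a separating set has a lift of size $R$, then $\rkp(h_j(z_i))\le R+1$.
\item If $\rkp(h_j(z_i))\le R$, then some separating set has a lift of size $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the Farkas lemma, each $h_j$ agrees on the lift with a nonnegative combination of the $R$ slacks and the constant $1$. Evaluating at preimages of the $z_i$ gives the first part. If $h_j(z_i)=u_i\cdot v_j$, take $Z=\{z:\exists y\in\R^R_{\ge0}\text{ with }h_j(z)=y\cdot v_j\text{ for all }j\}$. The equations define an affine subspace, so finitely many of them suffice.
\end{proof}

\begin{notation}
A convex function $f:\R^d\to\R$ is \emph{admissible} if $|f(x)-|x|^2/2|\le28d^2$ for all $x$. Its conjugate $f^*(p)=\sup_x(p\cdot x-f(x))$ is then admissible as well. The \emph{Fenchel gap} and its \emph{sections} are
\begin{gather*}
G(x,p)=f(x)+f^*(p)-x\cdot p,\\
T_\eta(x)=\{p:G(x,p)\le\eta\},\qquad S_\eta(p)=\{x:G(x,p)\le\eta\}.
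\end{gather*}
We call $x$ a point and $p$ a slope. Replacing $f$ by $f^*$ exchanges them, so every statement below has a dual version. For $U,V\subset\R^d$ we put
\begin{equation*}
\rk(U,V)=\rkp\big(G(x,p)+\eps\big)_{x\in U,\,p\in V}.
\end{equation*}
\end{notation}

\begin{properties}\label{pro:convex}
The following facts about convex functions are elementary.
\begin{enumerate}
\item $G$ is nonnegative and convex in each variable, and $G(x,p)=0$ exactly when $p\in\partial f(x)$. Also $G(x,p)\ge|x-p|^2/2-56d^2$. Hence, for $0<\eta\lesssim1$, the section $T_\eta(x)$ is a convex body within distance $\mathcal O(1)$ of $x$.
\item If $p_0\in\partial f(x)$ and $s\ge1$, then
\begin{equation}\label{eq:doubling}
T_{s\eta}(x)-p_0\subset s\,(T_\eta(x)-p_0).
\end{equation}
\item A convex function $2Q\to[0,M]$ is $M$-Lipschitz on $Q$ for the maximum norm.
\item Let $\phi$ be convex on $\R^d$ with $|\phi(x)|\le4d(1+|x|)$. Then $\max\{\phi,|x|^2/2-28d^2\}$ is admissible and equals $\phi$ on $\Omega$.
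\item A convex $1$-Lipschitz function $\phi$ on $Q$ or $[0,1]^d$ with $|\phi(0)|\le1$ has an admissible extension with a subgradient of norm at most $1$ at each point of the cube. To see this, apply the previous item to $\min_y(\phi(y)+|x-y|)$.
\end{enumerate}
\end{properties}

\begin{properties}\label{pro:tools}
We also use four classical tools.
\begin{enumerate}
\item (John's theorem.) Every convex body $K\subset\R^d$ satisfies $c+E\subset K\subset c+dE$ for some point $c$ and some ellipsoid $E$ centered at $0$.
\item (Bronshtein~\cite{bronshtein}.) For $0<\tau\le1$, the convex $1$-Lipschitz functions $Q\to[0,1]$ can be partitioned into at most $\exp(C\tau^{-d/2})$ classes of uniform diameter at most $\tau$.
\item (Local lemma~\cite{alonspencer}.) Suppose that each of finitely many events has probability at most $\pi$ and is mutually independent of all but at most $k$ of the others. If $e\pi(k+1)\le1$, then with positive probability none occurs.
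\item (Maximum volume basis.) A finite set of vectors contains a basis of its span in which all its members have coordinates in $[-1,1]$. This follows from Cramer's rule for a basis of maximum volume.
\end{enumerate}
\end{properties}

\section{Approximation power of LP layers}
\label{sec:upper}

By Lemma~\ref{lem:yan}, our task is to bound $\rk(\Omega,\Omega)$ for an admissible $f$. We proceed in four stages. We first cover the space by cells on which $f$ is nearly affine. Next we build one LP layer that fits every such local piece after an affine change of its input. We then share a single copy of this layer among separated cells. Finally, we reduce the general case to the separated one.

\subsection{Cells adapted to a convex function}

Fix a scale $0<\eta\le1$, and define
\begin{equation*}
\|u\|_x=\frac1\eta\max_{p,p'\in T_\eta(x)}u\cdot(p-p'),\qquad
a(x)=\frac{|T_\eta(x)|}{\eta^{d/2}},\qquad b(p)=\frac{|S_\eta(p)|}{\eta^{d/2}}.
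\end{equation*}

\begin{lemma}\label{lem:stable}
Let $\|u\|_x\le1/4$ and $p_0\in\partial f(x)$. Then $G(x+u,p_0)\le\eta/4$, and
\begin{equation}\label{eq:stable}
\tfrac12\big(G(x,p)+\eta\big)\le G(x+u,p)+\eta\le2\big(G(x,p)+\eta\big)\qquad\text{for all }p.
\end{equation}
The norms at $x$ and $x+u$ differ by a factor of at most $3$, and $a(x)$ and $a(x+u)$ by a factor of at most $3^d$. The function $a$ is continuous.
\end{lemma}

\begin{proof}
Put $\tau=\|u\|_x$. By \eqref{eq:doubling}, $|u\cdot(p-p_0)|\le\tau(G(x,p)+\eta)$ for all $p$. Since $f=f^{**}$,
\begin{equation*}
G(x+u,p_0)=\sup_p\big[u\cdot(p-p_0)-G(x,p)\big]\le\tau\eta.
\end{equation*}
Therefore $G(x+u,p)-G(x,p)=G(x+u,p_0)-u\cdot(p-p_0)$ has absolute value at most $2\tau(G(x,p)+\eta)$. This gives \eqref{eq:stable}, as well as $T_\eta(x)\subset T_{(1+8\tau)\eta}(x+u)$ and $T_\eta(x+u)\subset T_{(1+8\tau)\eta}(x)$. The other claims follow from these inclusions and \eqref{eq:doubling}.
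\end{proof}

By John's theorem, the unit ball of $\|\cdot\|_x$ has measure $\asymp\eta^d/|T_\eta(x)|$. Also, for a constant $c_0>0$, there are matrices $A_x$ with
\begin{equation*}
\{u:\|u\|_x\le10c_0\}\subset A_xQ\subset\{u:\|u\|_x\le1/(8d)\}.
\end{equation*}
The \emph{cell} with center $x$ is $x+A_xQ$, and its \emph{core} is $W(x)=x+\{u:\|u\|_x\le c_0\}$. Thus
\begin{equation}\label{eq:core}
|W(x)|\asymp\eta^{d/2}/a(x),\qquad |W(x)|\,|T_\eta(x)|\asymp\eta^d.
\end{equation}
Lemma~\ref{lem:stable} applies on the enlarged cell $x+2dA_xQ$. In particular, after a choice of $p_0\in\partial f(x)$, the \emph{local function} $y\mapsto G(x+A_xy,p_0)/\eta$ is convex with values in $[0,1/4]$ on $2dQ$. It follows that the enlarged cell lies within distance $\mathcal O(1)$ of $x$.

A \emph{packing} is a subset of $\Omega$ whose cores are pairwise disjoint. Packings have bounded cardinality for fixed $\eta$, by \eqref{eq:core}. The cells of a maximal packing $N\subset U$ cover $U$. Indeed, if $x'\in U$, then $W(x')$ meets $W(x)$ for some $x\in N$. Comparing norms through a common point gives $\|x'-x\|_x\le c_0+9c_0$. Cells, cores and packings of slopes are defined dually.

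All our counting rests on the next estimate.

\begin{lemma}\label{lem:kernel}
For every $\eta>0$ and all nonnegative $u,v\in L^2(\R^d)$,
\begin{equation*}
\iint_{\{G\le\eta\}}u(x)v(p)\,dx\,dp\le e\,(2\pi\eta)^{d/2}\|u\|_2\|v\|_2 .
\end{equation*}
\end{lemma}

\begin{proof}
By monotone convergence we may assume that $u$ and $v$ are bounded with compact support. For $\operatorname{Re}z\ge0$, let
\begin{equation*}
F(z)=z^{d/2}\iint e^{-zG(x,p)}u(x)v(p)\,dx\,dp .
\end{equation*}
This function is continuous on the closed half-plane and holomorphic inside. Since $G\ge0$, we have $|F(z)|\le|z|^{d/2}\|u\|_1\|v\|_1$.

For $z=it$, the kernel is $e^{-itf(x)}e^{itx\cdot p}e^{-itf^*(p)}$. Plancherel's theorem therefore gives $|F(it)|\le(2\pi)^{d/2}\|u\|_2\|v\|_2$. By the Phragm\'en--Lindel\"of principle, this bound holds on the whole half-plane. Now take $z=1/\eta$.
\end{proof}

\begin{corollary}\label{cor:count}
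Every packing $N$ satisfies
\begin{equation}\label{eq:count}
\#N\lesssim\eta^{-d/2}\Big|\bigcup_{x\in N}W(x)\Big|^{1/2}\Big|\bigcup_{x\in N}T_\eta(x)\Big|^{1/2},
\end{equation}
and both unions have measure $\mathcal O(1)$. If $a\ge D$ on $N$, then $\#N\lesssim\eta^{-d/2}/D$.
\end{corollary}

\begin{proof}
The sets $W(x)\times T_\eta(x)$ are disjoint, have measure $\asymp\eta^d$, and lie in $\{G\le3\eta\}$. Applying Lemma~\ref{lem:kernel} to the indicators of the two unions gives \eqref{eq:count}. Both unions lie in a fixed ball. If $a\ge D$ on $N$, the first has measure $\lesssim\#N\,\eta^{d/2}/D$. Substituting this into \eqref{eq:count} gives the last claim.
\end{proof}

\subsection{A special LP layer for all local functions}

The maximum of $\mathcal O(\omega^{-d/2})$ coordinates fits every local function to accuracy $\omega$ after an affine substitution. The following layer does so with a logarithmic saving.

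\begin{proposition}\label{prop:universal}
There is a constant $C_1$ with the following property. Let $0<\omega\le1$ and $m=\omega^{-d/2}$. There is a function $\Phi:\R^n\to\R$, for some $n$, such that:
\begin{enumerate}
\item $\Phi$ is $2$-Lipschitz for the maximum norm, and its epigraph has a lift of size $\mathcal O(m/\log(2m))$;
\item for every convex $\phi:2Q\to[0,1]$ there is an affine map $H$ with
\begin{equation*}
\|H(y)\|_\infty\le C_1\quad\text{and}\quad\phi(y)-\omega\le\Phi(H(y))\le\phi(y)\qquad\text{for all }y\in Q .
\end{equation*}
\end{enumerate}
\end{proposition}

\begin{proof}
If $\omega$ is bounded below by a constant, let $\Phi$ be the maximum of $\mathcal O(1)$ coordinates, and let $H$ list tangent planes of $\phi$ at an $(\omega/2)$-net of $Q$. So assume that $\omega$ is small. It is enough to reach error $4\omega$. Put
\begin{equation*}
\delta=\omega\,(\kappa\log m)^{2/d}\in[\omega,1],
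\end{equation*}
where $\kappa>0$ is a small constant. Fix an $(\omega/\delta)$-net $\mathcal V$ of $Q$ in the maximum norm, with $s=\#\mathcal V\lesssim\log^2m$ points.

\paragraph{Cells and their types}
Extend $\phi|_Q$ to an admissible $f$ as in Properties~\ref{pro:convex}(5). Take a maximal packing $\{p_i\}$ of the unit ball of slopes at scale $\delta$. It has $\mathcal O(\delta^{-d/2})$ cells $p_i+A_iQ$. Choose $x_i\in\partial f^*(p_i)$ and set
\begin{equation*}
\psi_i(v)=G(x_i,p_i+A_iv)/\delta,\qquad \ell_i(y;v)=f(x_i)+(p_i+A_iv)\cdot(y-x_i).
\end{equation*}
Then $0\le\psi_i\le1/4$ on $2dQ$, the function $\ell_i$ is affine in each argument, and
\begin{equation}\label{eq:ell}
\ell_i(y;v)=f(y)-G(y,p_i+A_iv)+\delta\psi_i(v).
\end{equation}
By Bronshtein's theorem, the cells fall into at most $m^{C\kappa}$ \emph{types}, where functions $\psi_i$ of one type differ by at most $\omega/\delta$ on $Q$. We choose $\kappa$ so that $C\kappa\le1/(8d)$.

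\paragraph{Grouping the cells into bundles}
Let $S_i=S_{(2d+1)\delta}(p_i)$. A \emph{bundle} is a nonempty set of at most $s$ cells of one type whose sets $S_i$ are pairwise disjoint. We claim that the cells can be partitioned into $\mathcal O(\delta^{-d/2}/s)$ bundles.

Call a cell \emph{wide} if $\operatorname{diam}S_i>\delta^{1/4}$, and \emph{narrow} otherwise. Put $\delta'=(4d+4)\delta$ and $h=\sqrt\delta$. For $x,x'\in S_{\delta'}(p)$ and a coordinate vector $e$, the inequalities $G(x,p+he)\ge0$ and $G(x',p-he)\ge0$ give
\begin{equation*}
h\,(x-x')\cdot e\le f^*(p+he)+f^*(p-he)-2f^*(p)+2\delta'.
\end{equation*}
The integral of this second difference over a fixed cube is $\mathcal O(h^2)$, because it telescopes in the direction $e$ and $f^*$ is $\mathcal O(1)$-Lipschitz near the cube. Hence $\operatorname{diam}S_{\delta'}(p)$ has integral $\mathcal O(\delta^{1/2})$ over a cube containing all cores.

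For $p$ in the core of $p_i$, the dual of \eqref{eq:stable} gives $S_i\subset S_{\delta'}(p)$. So the cores of the wide cells have total measure $\mathcal O(\delta^{1/4})$. By the dual of \eqref{eq:count}, there are $\mathcal O(\delta^{-d/2+1/8})$ wide cells.

Next, fix a narrow cell $i$. All sets $S_k$ of narrow cells that meet $S_i$ lie in one ball of radius $2\delta^{1/4}$. By \eqref{eq:count} again, there are $\mathcal O(\delta^{-d/2+1/8})$ such $k$.

Within each type, remove bundles of exactly $s$ narrow cells for as long as possible. Afterwards, a maximal disjoint family among the sets $S_i$ of the remaining narrow cells has fewer than $s$ members. So $\mathcal O(s\delta^{-d/2+1/8})$ narrow cells of this type remain. Make each remaining cell, and each wide cell, a bundle by itself. The number of bundles is
\begin{equation*}
\lesssim\frac{\delta^{-d/2}}{s}\Big(1+s^2m^{1/(8d)}\delta^{1/8}\Big)\lesssim\frac{\delta^{-d/2}}{s},
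\end{equation*}
since $\delta^{1/8}$ equals $m^{-1/(4d)}$ up to a power of $\log m$. This proves the claim.

\paragraph{The function computed by a bundle}
Let $e$ range over the $2d$ signed coordinate vectors, and put $\lambda_e(v)=(2+e\cdot v)/(4d)$ for $v\in Q$. Then $\lambda_e(v)\ge1/(4d)$, $\sum_e\lambda_e(v)=1$ and $\sum_e\lambda_e(v)\,2de=v$. For a bundle $\beta$, define
\begin{equation}\label{eq:gbeta}
g_\beta(y)=\max_{v\in\mathcal V}\Big[\sum_e\lambda_e(v)\max_{i\in\beta}\ell_i(y;2de)-\delta\max_{i\in\beta}\psi_i(v)\Big].
\end{equation}

We first show that $g_\beta\le f$. Fix $y$ and $v$, and choose a maximizing index $i_e$ for each $e$. Suppose that $y\in S_{i_e}$ for all $e$. By disjointness, all $i_e$ equal one index $i$. The bracket is then at most $\ell_i(y;v)-\delta\psi_i(v)\le f(y)$.

Otherwise $y\notin S_{i_e}$ for some $e$, and \eqref{eq:stable} gives $G(y,p_{i_e}+2dA_{i_e}e)\ge d\delta$. By \eqref{eq:ell}, the bracket is then at most $f(y)+\delta/4-d\delta/(4d)=f(y)$.

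For the opposite bound, let $y\in Q$. It has a subgradient $p_i+A_iv_0$ with $v_0\in Q$, for some $i$. The convex function $v\mapsto G(y,p_i+A_iv)$ vanishes at $v_0$, so by \eqref{eq:stable} it is at most $3\delta$ on $2Q$. It is therefore at most $3\omega$ at the point $v\in\mathcal V$ nearest to $v_0$. For the bundle $\beta$ containing $i$, we get
\begin{equation*}
g_\beta(y)\ge\ell_i(y;v)-\delta\psi_i(v)-\omega\ge f(y)-4\omega .
\end{equation*}

\paragraph{Construction of $\Phi$}
Let $n_0\lesssim\delta^{-d/2}/s$ bound the number of bundles for all $\phi$, and set
\begin{equation*}
\Phi(z)=\max_{1\le\beta\le n_0}\ \max_{v\in\mathcal V}\Big[z_{\beta,v}+\sum_e\lambda_e(v)\max_{1\le k\le s}z_{\beta,e,k}\Big].
\end{equation*}
This function is $2$-Lipschitz and does not depend on $\phi$. Its epigraph is described by the inequalities $w_{\beta,e}\ge z_{\beta,e,k}$ and $t\ge z_{\beta,v}+\sum_e\lambda_e(v)w_{\beta,e}$. Their number is $(2d+1)sn_0\lesssim m/\log m$.

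After repeating cells and bundles to fill the unused positions, \eqref{eq:gbeta} shows that $\max_\beta g_\beta=\Phi\circ H$ for an affine map $H$. The points $x_i$ and the enlarged cells lie in a fixed ball, so $H$ is bounded on $Q$ by a constant.
\end{proof}

\subsection{Sharing one layer among separated cells}

Set $L=4C_1+1$.

\begin{proposition}\label{prop:share}
Let $0<\eps\le\eta\le1$ and $m=(\eta/\eps)^{d/2}$, and let $X_1,\dots,X_B$ be cells at scale $\eta$. Let $V$ be a set of slopes such that, for each $p\in V$, we have $G(\cdot,p)\ge L\eta$ on all these cells with at most one exception. Then
\begin{equation*}
\rk(X_1\cup\dots\cup X_B,\,V)\lesssim B+m/\log(2m).
\end{equation*}
\end{proposition}

\begin{proof}
Write $X_k=x_k+A_kQ$, choose $p_k\in\partial f(x_k)$, and let $\phi_k$ be the local function. Thus
\begin{equation*}
f(x_k+A_ky)=f(x_k)+p_k\cdot A_ky+\eta\phi_k(y).
\end{equation*}
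Proposition~\ref{prop:universal} with $\omega=\eps/\eta$ gives one function $\Phi$ and an affine map $H_k$ for each $\phi_k$. Let $Z$ be the set of $(x,t)$ for which there are $y_k\in Q$ and $\mu_k\ge0$ with $\sum_k\mu_k=1$ and
\begin{align*}
x&=\sum_k\mu_k(x_k+A_ky_k),\\
t&\ge\sum_k\mu_k\big(f(x_k)+p_k\cdot A_ky_k\big)+\eta\,\Phi\Big(\sum_k\mu_kH_k(y_k)\Big).
\end{align*}
All the sums are linear in the variables $\mu_k$ and $\mu_ky_k$. In these variables, the conditions $\mu_k\ge0$ and $y_k\in Q$ amount to $2d$ inequalities per cell. So $Z$ has a lift of size $2dB+\mathcal O(m/\log(2m))$. Taking $\mu_k=1$ shows that $(x,f(x))\in Z$ for all $x\in X_k$.

Now let $(x,t)\in Z$ and $p\in V$. Let $j$ be the exceptional index of $p$, or any index if there is none. The argument of $\Phi$ is within $2C_1(1-\mu_j)$ of $H_j(y_j)$. Hence
\begin{align*}
t-p\cdot x+f^*(p)
&\ge\sum_k\mu_k\big[G(x_k+A_ky_k,p)-\eta\phi_k(y_k)\big]+\eta\,\Phi\Big(\sum_k\mu_kH_k(y_k)\Big)\\
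&\ge(1-\mu_j)(L-1)\eta-\mu_j\eta\phi_j(y_j)+\eta\phi_j(y_j)-\eps-4C_1(1-\mu_j)\eta\\
&\ge-\eps .
\end{align*}
Thus $Z$ separates the points $(x,f(x))$ and the affine functions $t-p\cdot x+f^*(p)+\eps$. Lemma~\ref{lem:yan} completes the proof.
\end{proof}

\subsection{From separated cells to arbitrary convex functions}

Let $N$ be a packing of points and $N'$ a packing of slopes, both at scale $\eta$. Their \emph{contact graph} joins $x\in N$ to $p\in N'$ when $G(x,p)\le(4L+3)\eta$. If $x$ and $p$ are not joined, two applications of \eqref{eq:stable} give $G\ge L\eta$ on the product of their cells.

In the setting of the next lemma, Lemma~\ref{lem:kernel} bounds the spectral norm of this graph by $\mathcal O(D)$. To sum over scales without losing logarithms, we need a smaller power of $D$.

\begin{lemma}\label{lem:spectral}
There is a constant $\gamma\in(0,1/2]$ with the following property. Let $D\ge1$, and suppose that $a\le D$ on $N$ and $b\le D$ on $N'$. Then the contact graph has maximum degree $\mathcal O(D^2)$, and its adjacency matrix has spectral norm $\mathcal O(D^{1-2\gamma})$.
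\end{lemma}

\begin{proof}
Put $L_1=16(L+1)$. If $x$ and $p$ are joined, then $G\le L_1\eta$ on the product of their cores. So the cores of the neighbors of $p$ are disjoint subsets of $S_{L_1\eta}(p)$. This section has measure $\lesssim D\eta^{d/2}$, and each core has measure $\gtrsim\eta^{d/2}/D$. Together with the dual argument, this bounds the degrees.

\paragraph{An operator that counts paths}
Put $L_2=2L_1+8$, and let $K$ be the integral operator with kernel $\eta^{-d/2}\mathbf 1\{G(x,p)\le L_2\eta\}$. By Lemma~\ref{lem:kernel}, $\|K\|\le C_2$ for a constant $C_2$. With $\lambda=1/(2C_2^2)$, the operator
\begin{equation*}
\sum_{n\ge0}\lambda^n(KK^*)^nK
\end{equation*}
has norm at most $2C_2$. Let $k_\infty$ be its kernel. We claim that
\begin{equation}\label{eq:gain}
k_\infty(x,p)\gtrsim\eta^{-d/2}\big(a(x)b(p)\big)^\gamma\qquad\text{whenever }G(x,p)\le L_1\eta .
\end{equation}

\paragraph{A segment inside a section}
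Fix such a pair $(x,p)$. Let $c+E\subset S_\eta(p)$ be the ellipsoid from John's theorem, and put $y(t)=x+t(c-x)$. By convexity, $G(y(t),p)\le L_1\eta$ for $0\le t\le1$. Moreover,
\begin{equation}\label{eq:segment}
G(y(s),q)\le(L_1+3)\eta\qquad\text{if }0\le s\le t\le\tfrac12\text{ and }q\in T_\eta(y(t)).
\end{equation}
Indeed, $w(\cdot)=G(y(\cdot),q)-G(y(\cdot),p)$ is affine, with $w(t)\le\eta$ and $w(1)\ge-\eta$. Hence $w(s)=w(t)+\frac{t-s}{1-t}(w(t)-w(1))\le3\eta$.

Let $\bar y=y(1/2)$. For $u\in E/2$, the point $\bar y+u$ is the midpoint of $x$ and $c+2u$, so $G(\bar y+u,p)\le L_1\eta$. For $q\in T_\eta(\bar y)$, it follows that
\begin{equation*}
u\cdot(q-p)=G(\bar y,q)+G(\bar y+u,p)-G(\bar y,p)-G(\bar y+u,q)\le(L_1+1)\eta .
\end{equation*}
Thus $T_\eta(\bar y)-p$ lies in $\mathcal O(\eta)$ times the polar of $E$. Since $|E|\asymp|S_\eta(p)|$, we obtain
\begin{equation}\label{eq:mid}
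a(\bar y)\,b(p)\lesssim1 .
\end{equation}

\paragraph{Proof of \eqref{eq:gain}}
Let $l\ge0$ be the least integer with $10^{d(l+1)}a(\bar y)>a(x)$. By continuity, $a(y(t))$ takes each of the values $10^{di}a(\bar y)$, $1\le i\le l$, on $[0,1/2]$. Choose one point for each value, and list them as $y_1,\dots,y_l$ in order of increasing $t$. Their cores are disjoint, because the values of $a$ at the centers of intersecting cores differ by a factor of at most $9^d$.

For $i_1<\dots<i_n$, consider all paths
\begin{equation*}
x,\ q_1,\ z_1,\ q_2,\ z_2,\ \dots,\ q_n,\ z_n,\ p\qquad\text{with }q_k\in T_\eta(y_{i_k}),\quad z_k\in W(y_{i_k}).
\end{equation*}
By \eqref{eq:segment}, \eqref{eq:stable} and the bound $G(y(t),p)\le L_1\eta$, every two consecutive terms have gap at most $L_2\eta$. By \eqref{eq:core}, these paths have measure at least $(c_1\eta^d)^n$ for a constant $c_1>0$. Different index sets give disjoint sets of paths. Therefore
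\begin{equation*}
k_\infty(x,p)\ge\sum_{n=0}^l\lambda^n\eta^{-(2n+1)d/2}\binom ln(c_1\eta^d)^n=\eta^{-d/2}(1+\lambda c_1)^l .
\end{equation*}
Choose $\gamma\in(0,1/2]$ with $10^{d\gamma}\le1+\lambda c_1$. The choice of $l$ and \eqref{eq:mid} give $10^{dl}\gtrsim a(x)b(p)$, and \eqref{eq:gain} follows.

\paragraph{The spectral norm}
Let $\alpha$ and $\beta$ be nonnegative unit vectors indexed by $N$ and $N'$. Put $u=\sum_{x\in N}\alpha_x|W(x)|^{-1/2}\mathbf 1_{W(x)}$, and define $v$ from $\beta$ dually. Both have $L^2$ norm $1$. On each core, $a$ or $b$ varies by a bounded factor. So \eqref{eq:gain} and \eqref{eq:core} give
\begin{equation*}
2C_2\ge\iint k_\infty\,u\,v\gtrsim\sum_{x\sim p}\alpha_x\beta_p\big(a(x)b(p)\big)^{\gamma-1/2}\ge D^{2\gamma-1}\sum_{x\sim p}\alpha_x\beta_p ,
\end{equation*}
where the sums run over the edges. This is the required bound.
\end{proof}

Call a rectangle in $N\times N'$ \emph{separated} if one of its two sides, called its \emph{base}, contains at most one neighbor of each vertex of the other side. Proposition~\ref{prop:share}, or its dual, applies to the cells of the base of such a rectangle.

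\begin{lemma}\label{lem:split}
Under the assumptions of Lemma~\ref{lem:spectral}, and for a constant $C_3$, the set $N\times N'$ can be partitioned into $\mathcal O(D^{1-\gamma}\log^{C_3}(2D))$ separated rectangles whose bases have total size $\mathcal O(\#N\log^{C_3}(2D))$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the adjacency matrix on the disjoint union of $N$ and $N'$. Choose $\sigma\asymp D^{1-2\gamma}$ with $\sigma\ge\max\{1,\|\Gamma\|\}$. We reduce the number of neighbors in the base in three steps.

\paragraph{At most $4\sigma$ neighbors}
The vertices of $N'$ of degree at most $\sigma$ form one rectangle with base $N$. The squared degrees in $N'$ sum to $|\Gamma\mathbf 1_N|^2\le\sigma^2\#N$. So the set $N''$ of the remaining vertices of $N'$ has at most $\#N$ elements.

The vector $w=\sum_{n\ge0}(2\sigma)^{-n}\Gamma^n\mathbf 1$ is positive and satisfies $\Gamma w\le2\sigma w$. Define the level of a vertex $v$ as $\lfloor\log_2w_v\rfloor$. Levels of neighbors differ by at most $h=\lceil\log_2(2\sigma)\rceil$. Also, each vertex has at most $4\sigma$ neighbors whose level is at least its own.

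Split $N$ and $N''$ by level modulo $2h+1$. In each resulting rectangle, the signed difference of levels is the same along all edges. Take as the base a side whose level along the edges is at least that of the other side. We now have $\mathcal O(\log^2(2D))$ rectangles. Each has a base $I$ with $\#I\le\#N$, and each vertex of its other side $I'$ has at most $4\sigma$ neighbors in $I$.

\paragraph{A bounded number of neighbors}
Color the vertices of $I$ independently and uniformly with $q=\lceil8\sigma D^\gamma\rceil\lesssim D^{1-\gamma}$ colors. The probability that a given vertex of $I'$ has $s$ neighbors of one color is at most
\begin{equation*}
(4\sigma)^sq^{1-s}\le4\sigma(2D^\gamma)^{1-s}.
\end{equation*}
By the degree bound, this event is mutually independent of all but $\mathcal O(D^4)$ of the others. For a large enough constant $s$, the local lemma applies for all $D\ge1$. It gives a coloring in which every vertex of $I'$ has fewer than $s$ neighbors of each color.

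\paragraph{At most one neighbor}
Label the vertices of $I$ greedily by binary strings of length $k=\mathcal O(\log(2D))$, so that vertices with a common neighbor have different labels. Any $s$ or fewer distinct strings can be told apart by $s$ coordinates, since coordinates can be added one at a time, each splitting a class.

For each color class, partition $I'$ into at most $k^s$ parts according to a tuple of coordinates that distinguishes the neighbors in that class. For each part, split the color class into at most $2^s$ bases according to the values of those coordinates. The resulting rectangles are separated. Their number is at most $q(2k)^s$, and their bases have total size at most $k^s\#I$. The lemma follows with $C_3=s+2$.
\end{proof}

We can now prove the main estimate.

\begin{theorem}\label{thm:gap}
Let $f$ be admissible, $R\ge3$, and $\eps=(R^2\log R)^{-2/d}$. Then $\rk(\Omega,\Omega)\lesssim R$.
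\end{theorem}

\begin{proof}
Let $J=\lfloor\log_2(R\log R)\rfloor$. For $0\le j\le J$, put
\begin{equation*}
\eta_j=(2^jR)^{-2/d},\qquad m_j=(\eta_j/\eps)^{d/2}=2^{-j}R\log R\ge1,\qquad D_j=2^{(1+\gamma)j}.
\end{equation*}
Consider the condition
\begin{equation}\label{eq:stop}
|T_{\eta_j}(x)|\le D_j\eta_j^{d/2}=2^{\gamma j}/R .
\end{equation}
Once it holds for some $j$, it holds for all larger $j$. Let $U_j$ be the set of $x\in\Omega$ for which it first holds at $j$, and let $U_{J+1}$ be the rest of $\Omega$. Define sets of slopes $V_j$ dually, and write $U_{\le j}$ and $V_{\le j}$ for the unions up to $j$. Then
\begin{equation*}
\rk(\Omega,\Omega)\le\sum_{j=0}^{J+1}\big[\rk(U_j,V_{\le j})+\rk(U_{\le j},V_j)\big].
\end{equation*}
By symmetry, it suffices to sum the first terms.

Fix $j\le J$, and take maximal packings $N\subset U_j$ and $N'\subset V_{\le j}$ at scale $\eta_j$. They satisfy the assumptions of Lemma~\ref{lem:spectral} with $D=D_j$. If $j\ge1$, then \eqref{eq:stop} fails on $N$ at $j-1$, so \eqref{eq:doubling} gives $a\gtrsim D_j$ on $N$. For this case and for $j=0$, Corollary~\ref{cor:count} yields
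\begin{equation*}
\#N\lesssim\eta_j^{-d/2}/D_j=2^{-\gamma j}R .
\end{equation*}
Assign each element of $U_j$ and of $V_{\le j}$ to one cell that contains it. Lemma~\ref{lem:split} then induces a partition of $U_j\times V_{\le j}$ into rectangles. Applying Proposition~\ref{prop:share} or its dual to each of them, we get
\begin{equation*}
\rk(U_j,V_{\le j})\lesssim(j+1)^{C_3}\Big(2^{-\gamma j}R+D_j^{1-\gamma}\frac{m_j}{\log(2m_j)}\Big)\lesssim(j+1)^{C_3+1}2^{-\gamma^2j}R .
\end{equation*}
Here we used $D_j^{1-\gamma}=2^{(1-\gamma^2)j}$ and $\log R\le\log(2^jm_j)\le(j+1)\log(2m_j)$. These bounds sum to $\mathcal O(R)$.

Finally, Corollary~\ref{cor:count} shows that $U_{J+1}$ is covered by $\mathcal O(R)$ cells at scale $\eta_J$. Since $m_J<2$, Proposition~\ref{prop:share} with $B=1$ gives $\rk(X,\Omega)\lesssim1$ for each such cell $X$. Hence $\rk(U_{J+1},\Omega)\lesssim R$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:lp}]
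Let $f\in\mathcal C$. Subtract $f(0)$, and extend $f$ as in Properties~\ref{pro:convex}(5). By Theorem~\ref{thm:gap} and Lemma~\ref{lem:yan}, some set $Z$ with a lift of size $\mathcal O(R)$ contains the graph of $f$ over $\Omega$ and satisfies $t\ge p\cdot x-f^*(p)-\eps$ for all $p\in\Omega$.

Each $x\in[0,1]^d$ has a subgradient in $\Omega$. So $g(x)=\min\{t:(x,t)\in Z\}$ satisfies $f-\eps\le g\le f$ on $[0,1]^d$. Dividing $R$ by a constant gives the claim for large $R$. For bounded $R$, a constant function suffices.
\end{proof}

\section{The optimality of the approximation rate}
\label{sec:lower}

We now show that the rate cannot be improved, even with arbitrary real coefficients. Following Rothvo{\ss}~\cite{rothvoss}, we encode a factorization with $R$ terms by about $R^2$ numbers of logarithmic length.

Let $\Xi=\{1,\dots,k\}^d$ with $k\ge2$. For a nonempty proper subset $S\subset\Xi$, define
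\begin{equation*}
M_S(\xi,\zeta)=|\xi-\zeta|^2-\tfrac12,\qquad\xi\in S,\quad\zeta\in\Xi\setminus S .
\end{equation*}
This matrix has rank at most $d+2$, and its entries lie in $[1/2,dk^2]$.

\begin{theorem}\label{thm:count}
For every $k\ge2$ there is a set $S$ with $\rkp M_S\gtrsim k^{d/2}/\sqrt{\log k}$.
\end{theorem}

\begin{proof}
Let $R=\max_S\rkp M_S$, so that $1\le R\le k^d$. Given $S$, write $M_S(\xi,\zeta)=u_\xi\cdot v_\zeta$ with nonnegative vectors in $\R^R$. After rescaling each coordinate, we may assume that $v_\zeta\in[0,1]^R$ and $u_\xi\in[0,dk^2]^R$.

Choose a maximum volume basis among the vectors $w_\xi=(1,\xi,|\xi|^2,u_\xi)$, $\xi\in S$. Let its indices be $\xi_1,\dots,\xi_s$, where $s\le R+d+2$. Put $\tau=1/(5R(R+d+2))$, and round the entries of each $u_{\xi_i}$ down to multiples of $\tau$, obtaining $\tilde u_i$. We claim that a point $\zeta\in\Xi$ lies outside $S$ if and only if some $v\in[0,1]^R$ satisfies
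\begin{equation}\label{eq:test}
\Big|\,|\xi_i-\zeta|^2-\tfrac12-\tilde u_i\cdot v\,\Big|\le R\tau\qquad\text{for }i=1,\dots,s .
\end{equation}

If $\zeta\notin S$, take $v=v_\zeta$. Conversely, suppose that \eqref{eq:test} holds. The quantity $|\xi-\zeta|^2-\frac12-u_\xi\cdot v$ is linear in $w_\xi$ and has absolute value at most $2R\tau$ on the basis. So its absolute value is at most $2sR\tau<1/2$ for all $\xi\in S$. If $\zeta$ belonged to $S$, its value at $\xi=\zeta$ would be at most $-1/2$. Hence $\zeta\notin S$.

Thus the list $(\xi_i,\tilde u_i)_{i\le s}$ determines $S$. There are $\exp(\mathcal O(R^2\log k))$ possible lists and $2^{k^d}-2$ sets. Therefore $R^2\log k\gtrsim k^d$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:lp}]
By Theorem~\ref{thm:count}, there are $k\asymp(R^2\log R)^{1/d}$ and $S$ with $\rkp M_S>R+2d+2$. Put
\begin{equation*}
\ell_\xi(x)=\frac{\xi\cdot x}{k}-\frac{|\xi|^2}{2k^2},\qquad f=\max_{\xi\in S}\ell_\xi .
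\end{equation*}
Then $f/\sqrt d\in\mathcal C$, and $f(\zeta/k)\le(|\zeta|^2-1)/(2k^2)$ for $\zeta\in\Xi\setminus S$.

Suppose that some $g\in\mathcal L_R$ is within $1/(8k^2)$ of $f$. The epigraph of $g$ over $[0,1]^d$ has a lift of size $R+2d+1$. It separates the points and affine functions
\begin{equation*}
\Big(\frac\zeta k,\ \frac{|\zeta|^2}{2k^2}-\frac3{8k^2}\Big)\quad(\zeta\in\Xi\setminus S),\qquad t-\ell_\xi(x)+\frac1{8k^2}\quad(\xi\in S).
\end{equation*}
The values of these functions at these points form the matrix $M_S/(2k^2)$. Lemma~\ref{lem:yan} gives $\rkp M_S\le R+2d+2$, a contradiction. Hence $E_d(R)\ge1/(8\sqrt d\,k^2)\gtrsim(R^2\log R)^{-2/d}$.
\end{proof}

\section{A sharp result for nonnegative matrix factorization}
\label{sec:nmf}

To answer Question~\ref{que:nmf}, we split a positive matrix of rank $r$ into boundedly many blocks. After rescaling, each block is a Fenchel gap in dimension $d=r-2$ plus nonnegative terms of rank one.

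\begin{proof}[Proof of Theorem~\ref{thm:nmf}]
For the lower bound, take the matrix $2M_S$ of Theorem~\ref{thm:count} with $k=\lfloor\sqrt{\Lambda/(2d)}\rfloor$. If this $k$ is less than $2$, the bound is trivial.

For the upper bound, scale the matrix $M$ so that its entries lie in $[1/\Lambda,1]$. A maximum volume basis of its columns gives $M_{ij}=u_i\cdot v_j$ with nonzero $u_i,v_j\in[-1,1]^r$. Partition the unit sphere into $\mathcal O(1)$ sets of diameter at most $1/5$. Group the rows by the direction of $u_i$ and the columns by the direction of $v_j$. It suffices to treat one of the resulting blocks.

The directions of one row and one column of the block form an acute angle. So there are orthonormal vectors $e'$ and $e$ within angle $\pi/4$ of these two directions, respectively. Throughout the block we then have $u_i\cdot e'\ge|u_i|/2$ and $v_j\cdot e\ge|v_j|/2$. Identify the orthogonal complement of $e$ and $e'$ with $\R^d$, and write
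\begin{equation*}
u_i=\mu_i(c_ie+e'-p_i),\qquad v_j=\nu_j(e+t_je'+x_j).
\end{equation*}
Here $0<\mu_i,\nu_j\le\sqrt r$, and $|c_i|$, $|t_j|$, $|p_i|$, $|x_j|$ are at most $2$.

Let $R\ge3$ be the least integer for which $\eps=(R^2\log R)^{-2/d}$ is at most $1/(r\Lambda)$. Then $R\lesssim\Lambda^{d/4}/\sqrt{\log\Lambda}$, and
\begin{equation*}
\frac{M_{ij}}{\mu_i\nu_j}=c_i+t_j-p_i\cdot x_j\ge\eps .
\end{equation*}
Apply Properties~\ref{pro:convex}(4) to $\phi(x)=\max_i(p_i\cdot x-c_i)+\eps$. The resulting admissible $f$ satisfies $f(x_j)=\phi(x_j)\le t_j$. Since $f\ge\phi$, it also satisfies $f^*(p_i)\le c_i-\eps$. Therefore
\begin{equation*}
\frac{M_{ij}}{\mu_i\nu_j}=\big[G(x_j,p_i)+\eps\big]+\big[t_j-f(x_j)\big]+\big[c_i-\eps-f^*(p_i)\big].
\end{equation*}
The first term has nonnegative rank $\mathcal O(R)$ by Theorem~\ref{thm:gap}. Each of the other two is nonnegative and has rank at most one.
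\end{proof}

Nonnegative rank is unchanged by positive scalings of rows and columns. Normalizing the terms of a factorization therefore gives the following statement about latent class models.

\begin{corollary}
Let $\pi$ be a positive joint distribution of two finite variables, with marginals $\pi_1$ and $\pi_2$, whose table has rank at most $r$, where $r\ge3$. Suppose that the ratios $\pi(i,j)/(\pi_1(i)\pi_2(j))$ are within a factor $\Lambda\ge2$ of each other. Then $\pi$ is exactly a mixture of $\mathcal O(\Lambda^{(r-2)/4}/\sqrt{\log\Lambda})$ product distributions, however many values the variables take.
\end{corollary}

The theorem also has a geometric form, to be compared with the $\mathcal O(\eps^{-d/2})$ facets of \cite{dudley,bronivanov}.

\begin{corollary}
For $0<\eps\le1/2$, every convex body $K$ in the unit ball of $\R^{d+1}$ is within Hausdorff distance $\eps$ of a polytope with a lift of size $\mathcal O(\eps^{-d/4}/\sqrt{\log(1/\eps)})$.
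\end{corollary}

\begin{proof}
Let $\mathbB$ be the unit ball. Choose polytopes $K_1$ and $K_2$ with $K\subset K_1$ and $K_1+(\eps/4)\mathbb B\subset K_2\subset K+\eps\mathbb B$. The distances from the vertices of $K_1$ to the facet hyperplanes of $K_2$ form a matrix of rank at most $d+2$ with entries in $[\eps/4,3]$. Theorem~\ref{thm:nmf} and Lemma~\ref{lem:yan} give a polytope between $K_1$ and $K_2$ with a lift of the stated size.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have shown that LP layers with $R$ inequalities approximate Lipschitz convex functions at the exact rate $(R^2\log R)^{-2/d}$. Auxiliary variables thus give slightly more than a quadratic saving over max-affine models, in every fixed dimension and with convexity guaranteed by the model. The same estimate determines the worst-case size of an exact NMF in terms of the rank and the range of the entries.

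Several questions remain. Our lower bound applies to input convex networks of every depth, but the layer in Proposition~\ref{prop:share} is not a feedforward network, and we do not know whether such networks can attain the same rate. Our constants grow quickly with $d$, and we have not tried to optimize them. Finally, our results concern expressive power only. Whether training can find layers of this size is open.

\end{document}
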